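\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Non-Steepness of the Truncated Multivariate Normal Distributions: A Proof by Dilation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short proof of the theorem of Levine, Richards, and Su that the full exponential family generated by the one-sided truncated $d$-dimensional normal distributions is not steep. A pointwise inequality and the substitution $x\mapsto 2x$ show that the gradient of the cumulant-generating function has norm at most $2^d$ along a ray that ends on the boundary of the canonical parameter space. No integral is evaluated, no limit is passed under an integral sign, and the argument is the same for any positive number of truncated components. We also correct the earlier description of the canonical parameter space. Finally, we apply the same argument to find all convex truncation sets for which the family is steep.
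\end{abstract}

\section{Introduction}
\label{sec_intro}

In this article we study the multivariate normal distributions with some or all components truncated on one side. Such distributions are used in econometrics \cite{Amemiya} and in graphical models for nonnegative data \cite{Yu}. Our concern is steepness, the property of an exponential family which ensures that the likelihood equations can be solved whenever the sufficient statistic falls in the interior of its convex support; see Barndorff-Nielsen \cite{Barndorff} and Brown \cite{Brown}.

For $d=1$, del Castillo \cite{delCastillo} discovered that one-sided truncation destroys steepness. Levine, Richards, and Su \cite[Theorem 3.1]{LRS} proved the same in every dimension when all components are truncated. They let the distribution tend to a product of exponential distributions, pass to the limit in the gradient of the cumulant-generating function by dominated convergence, and calculate the limiting moments. A second and much longer calculation, based on Schur complements, handles one truncated component \cite[Theorem 5.2]{LRS}, and the intermediate cases are asserted to be similar.

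These calculations can be shortened by quoting other results. One may restrict attention to independent components and invoke del Castillo's theorem. Alternatively, one may check that the limiting distribution has finite second moments and invoke Brown's moment criterion for steepness \cite[Proposition 3.3]{Brown}, together with the equivalence of the directional and gradient forms of steepness \cite[Lemma 26.2]{Rockafellar}. In both cases the passage to the boundary is still made, inside the quoted result.

The proof given here does not use the limiting distribution. Let $T$ be the canonical statistic. We exhibit a ray of parameters, ending on the boundary, along which the unnormalized density $f$ satisfies
\[
\|T(x)\|\,f(x)\le f(x/2).
\]
The support is a cone, so the right-hand side integrates to $2^d\int f$. The normalizing constant cancels, and the gradient, which is the mean of $T$, has norm at most $2^d$.

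The ray is of the kind used in \cite{delCastillo,LRS}. The comparison of $f(x)$ with $f(x/2)$ is borrowed from the theory of log-concave functions, where it is the standard way to show that $\int e^{-\psi/2}\le 2^d e^{\psi(0)/2}\int e^{-\psi}$ for convex $\psi$; see, e.g., Klartag and Milman \cite{KlartagMilman} and Klartag and Lehec \cite{KlartagLehec}. What we add is its application to steepness.

In Section \ref{sec_regular} we define the family and discuss its parameter space. Section \ref{sec_steep} states the main theorem, and Section \ref{sec_convex} extends it to convex truncation sets. Section \ref{sec_conclusions} offers some closing remarks, and the proofs are collected in Section \ref{sec_proofs}. The proof of the main theorem, in subsection \ref{subsec_main}, uses only the definitions and the formula \eqref{eq_gradient} for the gradient.

\section{Non-regularity of the family $\cP_A$}
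\label{sec_regular}

Let $A\subseteq\R^d$ be a closed convex set with non-empty interior. The case of main interest is
\[
A_m=\R_+^m\times\R^{d-m},\qquad 1\le m\le d,
\]
where $\R_+=[0,\infty)$, so that the first $m$ components are truncated below at zero.

Let $\cS$ be the space of symmetric $d\times d$ matrices. We give $\R^d\times\cS$ the inner product $\langle(\theta_1,\Theta_1),(\theta_2,\Theta_2)\rangle=\theta_1'\theta_2+\tr(\Theta_1\Theta_2)$; as in \cite{LRS}, norms and gradients refer to this inner product. The \textit{canonical statistic} is $T(x)=(x,-xx')$, and
\begin{equation}
\label{eq_T}
\|T(x)\|=(\|x\|^2+\|x\|^4)^{1/2}\le 1+\|x\|^2 .
\end{equation}
For $\omega=(\theta,\Theta)\in\R^d\times\cS$, put
\[
f_\omega(x)=e^{\langle\omega,T(x)\rangle}=\exp(\theta'x-x'\Theta x),
\qquad
K(\omega)=K_A(\omega)=\log\int_A f_\omega(x)\dd x .
\]
The convex function $K$ is the \textit{cumulant-generating function}, and $\cD=\{\omega:K(\omega)<\infty\}$ is the \textit{canonical parameter space}. We write $\Omega$ for the interior of $\cD$. The densities $e^{-K(\omega)}f_\omega$ on $A$, with $\omega$ ranging over all of $\cD$, form a full exponential family $\cP_A$, which is called \textit{regular} if $\cD=\Omega$.

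The pairs $(\theta,\Theta)$ with $\Theta$ positive definite form an open subset of $\cD$, and so they belong to $\Omega$. They give the distributions $N_d(\mu,\Sigma)$ truncated to $A$, through $\theta=\Sigma^{-1}\mu$ and $\Theta=\frac12\Sigma^{-1}$.

For an invertible matrix $M$ and a vector $p$, a change of variables gives
\begin{equation}
\label{eq_affine}
K_{MA+p}(\theta,\Theta)=K_A\big(M'(\theta-2\Theta p),\,M'\Theta M\big)+\theta'p-p'\Theta p+\log|\det M| .
\end{equation}
Thus an affine change of $A$ alters $K$ only by an invertible linear change of parameter and the addition of an affine function. This affects neither regularity nor steepness, so the sets $A_m$ account for all one-sided truncations of components, at any points and in either direction.

A matrix $\Theta\in\cS$ is \textit{copositive} if $x'\Theta x\ge0$ for all $x\in\R_+^d$, and \textit{strictly copositive} if the inequality is strict for $x\neq0$. We write $\theta<0$ if every component of $\theta$ is negative.

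\begin{proposition}
\label{prop_space}
Let $A=\R_+^d$.
\begin{enumerate}
\item[\rm(i)] If $(\theta,\Theta)\in\cD$ then $\Theta$ is copositive. The converse holds when $\theta<0$.
\item[\rm(ii)] $(\theta,\Theta)\in\Omega$ if and only if $\Theta$ is strictly copositive.
\item[\rm(iii)] The full family $\cP_A$ is minimal and is not regular.
\end{enumerate}
\end{proposition}

The proof appears in subsection \ref{subsec_space}. That strict copositivity suffices for integrability is known; see Yu, Drton, and Shojaie \cite{Yu}.

\begin{remark}
Part (iii) is contained in \cite[Theorem 2.1]{LRS}. That theorem also writes $\cD$ as a union of sets on which $\Theta$ is positive semidefinite of rank $0,\ldots,d$, and this description is incorrect for $d\ge2$. The matrix $\Theta$ with diagonal entries $1$ and off-diagonal entries $2$ has the eigenvalue $-1$. Nevertheless $x'\Theta x\ge\|x\|^2$ on $\R_+^d$, so $(\theta,\Theta)\in\cD$ for every $\theta$. The non-steepness theorems of \cite{LRS} are not affected.
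\end{remark}

\section{Non-steepness of the family $\cP_A$}
\label{sec_steep}

As in every exponential family, $K$ is differentiable on $\Omega$ and its gradient is the mean of the canonical statistic \cite[Chapter 2]{Brown}:
\begin{equation}
\label{eq_gradient}
\nabla K(\omega)=\frac{\int_A T(x)f_\omega(x)\dd x}{\int_A f_\omega(x)\dd x},\qquad\omega\in\Omega .
\end{equation}
The family is \textit{steep at} $\omega_0\in\partial\Omega$ if $\|\nabla K(\omega)\|\to\infty$ as $\omega\to\omega_0$ within $\Omega$, and it is \textit{steep} if this holds for all $\omega_0\in\partial\Omega$.

We can now state the main theorem. The non-steepness assertions for $m=d$ and $m=1$ are Theorems 3.1 and 5.2 of \cite{LRS}, respectively.

\begin{theorem}
\label{thm_main}
Let $1\le m\le d$ and $A=A_m$. Then $\cP_A$ is not steep. Indeed, $\|\nabla K\|\le2^d$ on an open ray in $\Omega$ whose endpoint lies in $\partial\Omega$.
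\end{theorem}

The proof appears in subsection \ref{subsec_main}.

\begin{remark}
The endpoint used in the proof has the form $\theta=(\alpha,0)$, $\Theta=\diag(0,\Gamma)$, with $\alpha=-(4,\ldots,4)'\in\R^m$ and $\Gamma=4I_{d-m}$. The set $A_m$ is preserved by positive rescalings of the first $m$ coordinates and by invertible linear maps of the others. Hence, by \eqref{eq_affine}, steepness fails at every point of this form with $\alpha<0$ and $\Gamma$ positive definite. These include all the boundary points used in the two proofs in \cite{LRS}.
\end{remark}

When all components are truncated, the same argument gives a bound that does not depend on $\Theta$.

\begin{proposition}
\label{prop_uniform}
Let $A=\R_+^d$ and $a>0$. If $(\theta,\Theta)\in\Omega$ and $\theta_j\le-a$ for all $j$, then
\[
\|\nabla K(\theta,\Theta)\|\le2^d\max(1,8/a^2).
\]
Consequently, $\nabla K$ is bounded near every point of $\partial\Omega$ at which $\theta<0$.
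\end{proposition}

The proof appears in subsection \ref{subsec_uniform}.

\section{The case of a convex truncation set}
\label{sec_convex}

The dilation argument does not need $A$ to be a cone. It is enough that $\frac12A\subseteq A$, which holds for every convex set containing the origin. This leads to the following classification.

\begin{theorem}
\label{thm_convex}
For a closed convex set $A\subseteq\R^d$ with non-empty interior, the following are equivalent:
\begin{enumerate}
\item[\rm(i)] $A$ is the sum of a bounded set and a linear subspace;
\item[\rm(ii)] $\cP_A$ is regular;
\item[\rm(iii)] $\cP_A$ is steep.
\end{enumerate}
\end{theorem}

For example, if $A$ is a product of intervals then $\cP_A$ is steep exactly when none of them is a half-line. The proof appears in subsection \ref{subsec_convex}.

\section{Concluding remarks}
\label{sec_conclusions}

We have deduced the non-steepness of the truncated multivariate normal distributions from the behavior of their densities under the map $x\mapsto x/2$. The deduction needs no description of $\cD$ and no information about the distributions on its boundary.

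Those distributions deserve further study. For $A=\R_+^3$, the family contains the density $\exp[-(1+x_1)(x_2+x_3)]$, whose first marginal has density $(1+x_1)^{-2}$ and infinite mean. We have not determined in general which pairs $(\theta,\Theta)$ belong to $\cD$ when $\Theta$ is copositive but not strictly so and some $\theta_j\ge0$. Nor have we addressed the question, raised in \cite{LRS}, of when the score equations have a solution.

\section{Proofs}
\label{sec_proofs}

\subsection{Proof of Proposition \ref{prop_space}}
\label{subsec_space}

(i) Suppose that $\Theta$ is not copositive. By continuity and homogeneity, there are $c>0$ and a non-empty open cone in $\R_+^d$ on which $x'\Theta x\le-c\|x\|^2$. This cone has infinite volume, and in it $f_\omega(x)\to\infty$ as $\|x\|\to\infty$. Hence $\omega=(\theta,\Theta)\notin\cD$. If $\Theta$ is copositive and $\theta<0$ then, on $\R_+^d$, $f_\omega(x)$ is at most the integrable function $e^{\theta'x}$.

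(ii) By compactness, $\Theta$ is strictly copositive if and only if $x'\Theta x\ge c\|x\|^2$ on $\R_+^d$ for some $c>0$. This condition is open and makes $f_\omega$ integrable for every $\theta$, so it implies that $\omega\in\Omega$. Conversely, if $\omega\in\Omega$ then $(\theta,\Theta-cI_d)\in\cD$ for some $c>0$, and the condition follows from (i).

(iii) A non-constant polynomial is not constant almost everywhere on $A$, and $\Omega$ is non-empty; hence the family is minimal. For $\theta<0$ we have $(\theta,0)\in\cD\setminus\Omega$ by (i) and (ii), so the family is not regular. \qed

\subsection{Proof of Theorem \ref{thm_main}}
\label{subsec_main}

Write $x=(y,z)$ with $y\in\R_+^m$ and $z\in\R^{d-m}$, where $z=0$ if $m=d$. For $\epsilon\in\R$, let $\omega_\epsilon$ be the parameter for which
\[
f_{\omega_\epsilon}(x)=\exp\big(-4(y_1+\cdots+y_m)-\epsilon\|y\|^2-4\|z\|^2\big).
\]
If $\epsilon>0$ then $\Theta$ is positive definite, so $\omega_\epsilon\in\Omega$. If $\epsilon<0$ then the integral over $y$ diverges, so $\omega_\epsilon\notin\cD$. Hence $\omega_0\in\partial\Omega$.

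Fix $\epsilon>0$ and write $f=f_{\omega_\epsilon}$. For $x\in A$, the inequalities $y_1+\cdots+y_m\ge\|y\|$, $e^t\ge1+t$, and \eqref{eq_T} give
\begin{equation}
\label{eq_key}
\frac{f(x/2)}{f(x)}\ \ge\ e^{2\|y\|+\|z\|^2}\ \ge\ (1+\|y\|)^2(1+\|z\|^2)\ \ge\ 1+\|x\|^2\ \ge\ \|T(x)\| .
\end{equation}
Since $\frac12A=A$, it follows from \eqref{eq_gradient} that
\[
\|\nabla K(\omega_\epsilon)\|\le\frac{\int_A f(x/2)\dd x}{\int_A f(x)\dd x}=2^d .
\]
This holds for every $\epsilon>0$, so $\cP_A$ is not steep at $\omega_0$. \qed

\subsection{Proof of Proposition \ref{prop_uniform}}
\label{subsec_uniform}

By Proposition \ref{prop_space}(i), $\Theta$ is copositive. Therefore, for $\omega=(\theta,\Theta)$ and $x\in\R_+^d$,
\[
\frac{f_\omega(x/2)}{f_\omega(x)}=\exp\big(-\tfrac12\theta'x+\tfrac34x'\Theta x\big)\ge e^{a\|x\|/2}\ge1+\frac{a^2}{8}\|x\|^2\ge\frac{\|T(x)\|}{\max(1,8/a^2)} .
\]
Multiplying by $f_\omega(x)$, integrating over $\R_+^d$, and applying \eqref{eq_gradient} gives the stated bound. \qed

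\subsection{Proof of Theorem \ref{thm_convex}}
\label{subsec_convex}

(i) $\Rightarrow$ (ii). After a rotation, $A=B\times\R^k$ with $B$ compact. If $k=0$ then $\cD=\R^d\times\cS$. Otherwise write $x=(y,z)\in B\times\R^k$, and let $\Theta_{22}$ be the block of $\Theta$ corresponding to $z$. If $\Theta_{22}$ is not positive definite then $\int_{\R^k}f_\omega(y,z)\dd z$ is infinite for every $y$. If it is positive definite then this Gaussian integral is continuous in $y$, and hence bounded on $B$. Thus $\cD=\{\omega:\Theta_{22}\text{ is positive definite}\}$, which is open.

(ii) $\Rightarrow$ (iii). We recall the classical argument \cite{Barndorff}. If $\cD$ is open and $\omega_0\in\partial\Omega$ then $\omega_0\notin\cD$, so $K(\omega)\to\infty$ as $\omega\to\omega_0$, by Fatou's lemma. For fixed $\omega_1\in\Omega$, convexity gives $K(\omega)-K(\omega_1)\le\|\nabla K(\omega)\|\,\|\omega-\omega_1\|$. Hence $\|\nabla K(\omega)\|\to\infty$.

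(iii) $\Rightarrow$ (i). A non-empty closed convex set is the orthogonal sum of a linear subspace and a closed convex set containing no line \cite[Section 8]{Rockafellar}. By \eqref{eq_affine}, we may therefore assume that $A=B\times\R^k$, where $B$ is closed and convex, contains $0$, and contains no line. Suppose that (i) fails. Then $B$ is unbounded. It has infinite volume, because it contains the convex hull of a fixed ball and arbitrarily distant points.

We first find a vector $v$ and a number $b$ such that
\begin{equation}
\label{eq_coercive}
v'y\ge4\|y\|-b,\qquad y\in B .
\end{equation}
The closed convex cone $C=\{u:tu\in B\text{ for all }t\ge0\}$ contains every limit of vectors $y_n/\|y_n\|$ with $y_n\in B$ and $\|y_n\|\to\infty$. Since $C$ contains no line, the compact convex hull of its unit vectors does not contain $0$. By separation, there is a vector $v$ with $v'u>4$ for all unit vectors $u\in C$. If \eqref{eq_coercive} failed for every $b$, there would be $y_n\in B$ with $v'y_n<4\|y_n\|-n$. Then $\|y_n\|\to\infty$, and a limit point $u$ of $y_n/\|y_n\|$ would be a unit vector in $C$ with $v'u\le4$, a contradiction.

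Now define $\omega_\epsilon$ by $f_{\omega_\epsilon}(y,z)=\exp(-v'y-\epsilon\|y\|^2-4\|z\|^2)$. Then $\omega_\epsilon\in\Omega$ for $\epsilon>0$, and $\omega_\epsilon\notin\cD$ for $\epsilon<0$ because $B$ has infinite volume. Hence $\omega_0\in\partial\Omega$. For $\epsilon>0$ and $f=f_{\omega_\epsilon}$, \eqref{eq_coercive} and the last three inequalities in \eqref{eq_key} give $\|T(x)\|f(x)\le e^{b/2}f(x/2)$ on $A$. Since $\frac12A\subseteq A$, we obtain
\[
\|\nabla K(\omega_\epsilon)\|\le e^{b/2}\,\frac{2^d\int_{A/2}f(x)\dd x}{\int_Af(x)\dd x}\le2^de^{b/2},
\]
so $\cP_A$ is not steep. \qed

\end{document}
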